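# A Short Proof of Learning Convergence for the Sliding-Window CMAC

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Wong and Sideris that the cerebellar model articulation controller (CMAC) learns any finite training set whose inputs excite distinct sets of cells. The setting is a CMAC without hash coding, in which each input excites a translate of one window on a grid and the weights are updated after each presentation. The dimensions, targets and initial weights are arbitrary, and each sample must recur with bounded gaps. The proof uses no matrices, linear independence, compactness or cited theorem. It also yields exponential convergence and identifies the limiting weights. Small examples show that the statement fails for Albus' layered multidimensional layout, for concatenated coordinate codes, and for undamped updating once per epoch. We prove corrected statements for these cases.

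## I. INTRODUCTION

Albus [1] introduced the CMAC as a memory that stores a function in overlapping groups of weights. Wong and Sideris [2] stated that it learns every training set whose inputs excite distinct sets of cells. They rewrote learning as Gauss–Seidel iteration, showed that the matrix of overlaps is positive definite, and quoted the convergence theorem for that iteration.

Several other authors have studied the question. Parks and Militzer [3] analyzed the training rule geometrically; it is an instance of the projection method of Kaczmarz [4]. Yao and Zhang [5] determined the admissible learning rates for cyclic training. Lin and Chiang [6] studied convergence with and without hash coding. He, Xu and Zhang [7] treated batch and incremental learning without assuming positive definiteness. Brown and Harris [8] pointed out that the theorem of [2] is false for Albus' multidimensional layout.

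The simplest route to the theorem that we know from this literature has three parts. One proves that the excitation patterns are linearly independent, deduces from the rank that an exact fit exists, and applies the convergence theorem for Kaczmarz's method [9]. The standard proof of that theorem restricts a full training cycle to the span of the patterns and shows that its operator norm there is less than one; see [10, Lemma 1] for a recent version. We instead build an exact fit in one pass and then follow only the sizes of the corrections. The independence lemma, the rank argument, the subspace and the cycle operator all drop out.

The individual ideas are classical. Ordering samples by an extreme cell comes from [2], where it serves to prove independence. The identity (3) below is the Pythagorean identity of projection methods. Bounding an error by the steps taken since its sample was last presented is also familiar in that subject; see, for example, [11]. Our contribution is to combine these into a complete proof of three short paragraphs, which can be restarted to obtain the rate.

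Section II describes the model. Section III proves the theorem for the sliding-window model with updating after each presentation. Section IV treats the other readings of the statement in [2], under which it needs correction.

## II. THE CMAC MODEL

We begin with one input variable. An input at discretization level $x\in\mathbb Z$ excites the $A^*$ consecutive cells $x,\dots,x+A^*-1$. For $n$ variables, both levels and cells are points of $\mathbb Z^n$, and the input $x$ excites the cells $x+B$. Here $B\subset\mathbb Z^n$ is a fixed window of $A^*\ge1$ points, such as a box. We call this the *sliding-window* CMAC. As in the theorem of [2], there is no hash coding.

For $n=1$ this includes the model of [2] exactly. For $n>1$, that paper gives only a sketch, in which the cells have an $n$-dimensional structure and are ordered lexicographically. The sliding window is our reading of that sketch. The sketch also mentions Albus' construction and the concatenation of coordinate codes, and we take up both in Section IV.

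Suppose there are $N$ training samples. Sample $i$ excites the set of cells $S_i$ and has desired output $d_i\in\mathbb R^m$. Each cell $c$ holds a weight $w(c)\in\mathbb R^m$, and only the finitely many cells in $\bigcup_i S_i$ matter. Write $|\cdot|$ for the Euclidean norm and $\|w\|^2=\sum_c|w(c)|^2$. The error on sample $i$ is

$$e_i(w)=d_i-\sum_{c\in S_i}w(c). \tag{1}$$

We call $w$ an *exact fit* if all $N$ errors are zero.

Training starts from arbitrary weights $w_0$. At time $t=1,2,\dots$, a sample $i_t$ is presented and its error $\delta_t=e_{i_t}(w_{t-1})$ is shared equally among its cells:

$$w_t(c)=\begin{cases}w_{t-1}(c)+\delta_t/A^*, & c\in S_{i_t},\\ w_{t-1}(c), & \text{otherwise.}\end{cases} \tag{2}$$

We assume *bounded gaps*: for some $L$, every $L$ consecutive presentations include every sample. The cyclic training of [2] has $L=N$. Reshuffling the samples in each epoch allows $L=2N-1$.

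## III. CONVERGENCE OF LEARNING

The idea is to compare CMAC with a learner that puts the whole error on one well-chosen cell. That learner finishes in a single pass. Every correction made by CMAC then brings its weights closer to that learner's answer.

**Theorem 1:** Consider a sliding-window CMAC from $\mathbb R^n$ to $\mathbb R^m$, without hash coding, trained by (2) with bounded gaps. If no two training inputs excite the same set of cells, then for all desired outputs and all initial weights, $e_i(w_t)\to0$ for every sample $i$.

**Proof:** *Step 1: An exact fit.* Order the cells lexicographically. The last cell of $x+B$ is $x+\max B$, so different samples have different last cells. Number the samples so that their last cells satisfy $p_1<\dots<p_N$. Starting from $w_0$, take $j=1,\dots,N$ in turn and add the current error of sample $j$ to the single weight at $p_j$. This fits sample $j$. It does not disturb the earlier samples, because all their cells precede $p_j$. The resulting weights $u$ are therefore an exact fit.

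*Step 2: The corrections tend to zero.* Since $u$ fits sample $i_t$, the values of $w_{t-1}-u$ on $S_{i_t}$ sum to $-\delta_t$. Rule (2) adds $\delta_t/A^*$ to each of these $A^*$ values. Expanding the squares gives

$$\|w_t-u\|^2=\|w_{t-1}-u\|^2-\frac{2|\delta_t|^2}{A^*}+\frac{|\delta_t|^2}{A^*}=\|w_{t-1}-u\|^2-\frac{|\delta_t|^2}{A^*}. \tag{3}$$

Hence $\sum_t|\delta_t|^2\le A^*\|w_0-u\|^2$, and so $\delta_t\to0$.

*Step 3: The errors tend to zero.* Presentation $s$ makes the error of its own sample zero. It changes any other error by at most $|\delta_s|$, since it moves $A^*$ weights by $\delta_s/A^*$ each. Every sample occurs among the last $L$ presentations, so for $t\ge L$,

$$|e_i(w_t)|\le|\delta_{t-L+1}|+\dots+|\delta_t|\longrightarrow0. \tag{4}$$

This proves the theorem. ∎

The matrix analysis in [2] also gives exponential convergence and a pseudoinverse formula for the final weights. To recover the rate and the limit, we restart the proof at a later time.

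**Corollary 1:** Under the assumptions of Theorem 1, the errors and the weights converge exponentially fast. The limiting weights are the unique exact fit nearest to $w_0$.

**Proof:** Let $R_t=\sum_{s>t}|\delta_s|^2$, which is finite by Step 2. Fix $t\ge L$ and put $\varepsilon=\max_i|e_i(w_t)|$. Run Step 1 from $w_t$, and let $b_j$ be the amount added at $p_j$. Then $|b_j|\le\varepsilon+\sum_{k<j}|b_k|$, so $|b_j|\le2^{j-1}\varepsilon$. The exact fit obtained is thus within squared distance $4^N\varepsilon^2$ of $w_t$, and Step 2 gives $R_t\le4^NA^*\varepsilon^2$.

On the other hand, (4) and the Cauchy–Schwarz inequality give $\varepsilon^2\le L(R_{t-L}-R_t)$. With $K=4^NA^*L$, these two bounds combine to

$$R_t\le\frac{K}{K+1}\,R_{t-L}. \tag{5}$$

So $\delta_t$ decays exponentially. By (4) the errors do too, and by (2) the weights converge exponentially to an exact fit $w_\infty$.

Finally, (3) holds for every exact fit $u$. Summing it over $t$ gives

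$$\|w_0-u\|^2=R_0/A^*+\|w_\infty-u\|^2 .$$

The right side is smallest exactly when $u=w_\infty$. ∎

In particular, zero initial weights lead to the exact fit of minimum norm. The constant $K$ is crude, and sharp rates for Kaczmarz's method can be found in [10].

### Hash Coding

Steps 2 and 3 do not use the geometry of the sets $S_i$. They therefore apply to any addressing scheme in which each sample excites $A^*$ distinct addresses, including one with hash collisions between different samples. For such a scheme, trained by (2) with bounded gaps, we obtain the familiar criterion:

*All errors tend to zero if and only if an exact fit exists.*

The "if" part is Steps 2 and 3. For the converse, the attainable output lists form a linear subspace of $\mathbb R^{mN}$, which is closed. A list of desired outputs that can be approached can therefore be attained.

## IV. LIMITS OF THE THEOREM

### Other Multidimensional Layouts

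In Albus' layout there are $A^*$ layers, numbered $k=0,\dots,A^*-1$. In layer $k$, the input $x\in\mathbb Z^n$ excites the cell with indices

$$q_\nu=\lfloor(x_\nu+k)/A^*\rfloor,\qquad \nu=1,\dots,n.$$

In the concatenated layout, each coordinate has its own one-dimensional array of cells, and the outputs of the arrays are added.

For neither layout is it enough that the sets $S_i$ be distinct. The following example is of the kind given in [8]. Take Albus' layout with $n=2$ and $A^*=2$, and these four samples.

| Input | Cell in layer 0 | Cell in layer 1 | Desired output |
|---|---|---|---|
| $(1,0)$ | $(0,0)$ | $(1,0)$ | $1$ |
| $(2,1)$ | $(1,0)$ | $(1,1)$ | $1$ |
| $(2,0)$ | $(1,0)$ | $(1,0)$ | $0$ |
| $(1,1)$ | $(0,0)$ | $(1,1)$ | $0$ |

The four sets of cells are distinct. Yet, whatever the weights, the first two outputs have the same sum as the last two. Thus $e_1+e_2-e_3-e_4=2$, and some error is at least $1/2$ in size. The same identity holds in the concatenated layout, whose output has the form $f(x_1)+h(x_2)$. No learning rule can make the unrestricted statement true for these layouts.

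The criterion of Section III says exactly when learning does succeed for them. There is also a simple sufficient condition. Step 1 needs only an ordering of the cells under which different samples have different last cells. Consequently:

*Theorem 1 and Corollary 1 hold for both layouts if, in some one coordinate, the training inputs all have different levels.*

To see this, let the coordinate be the first. In the concatenated layout, place the array of that coordinate last. In Albus' layout, order the cells by $A^*q_1-k$, breaking ties in any fixed way. On the cells excited by $x$, this quantity takes each of the values $x_1-A^*+1,\dots,x_1$ once. In both cases the last cell determines $x_1$, as required.

### Updating Once per Epoch

It is remarked in [2] that the conclusion is unchanged if all $N$ corrections are computed from the same weights and added together at the end of the epoch. This fails even for $n=m=1$. Take $A^*=3$ and inputs at levels $0,1,2$. One epoch sends the errors $e=(e_1,e_2,e_3)$ to $-Me$, where

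$$Me=\tfrac13\,(2e_2+e_3,\;2e_1+2e_3,\;e_1+2e_2).$$

Start from zero weights with desired outputs $d=(5,6,5)$. Then $Md=\frac13(17,20,17)\ge\frac{10}{9}d$ in each entry. Since $M$ has nonnegative coefficients, $M^ld\ge(10/9)^ld$ for all $l$, and the errors diverge.

Damping restores convergence; see [7] for a matrix treatment of batch learning. Let $\kappa$ be the largest number of samples that excite one cell, and multiply the summed correction by $\eta$.

*If an exact fit exists, as it does for the layout and inputs of Theorem 1, and if $0<\eta<2/\kappa$, then all errors tend to zero under updating once per epoch.*

Indeed, let $u$ be an exact fit and write $e_i=e_i(w)$. One epoch gives $w'=w+\eta v/A^*$, where $v(c)=\sum_{i:\,c\in S_i}e_i$. We have $\langle w-u,v\rangle=-\sum_i|e_i|^2$. The Cauchy–Schwarz inequality at each cell gives $\|v\|^2\le\kappa A^*\sum_i|e_i|^2$. Hence

$$\|w'-u\|^2\le\|w-u\|^2-\frac{\eta(2-\eta\kappa)}{A^*}\sum_i|e_i|^2, \tag{6}$$

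and summing over the epochs proves the claim. Averaging the corrections, which is the choice $\eta=1/N$, is always admissible.

## V. SUMMARY

For the sliding-window CMAC without hashing, with distinct excited sets and updating after each presentation with bounded gaps, convergence comes from three facts:

1) an exact fit can be built in one pass by correcting only the last cell of each sample;
2) each presentation lowers the squared distance to that fit by $|\delta_t|^2/A^*$;
3) no error exceeds the total size of the last $L$ corrections.

The first fact is also an off-line training method. After the samples are sorted, it takes $O(NA^*)$ vector additions and needs no overlap matrix. The fit it produces need not have minimum norm, and we make no claim about how well it generalizes.
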